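# Sharp conditions for the Gaussian equivalence of a compound Poisson process observed at macroscopic scales

Claude

*Autonomous unpublished manuscript*

**Abstract**

A centered compound Poisson process is observed over $[0,T]$ with step $\Delta$, where $\Delta\to\infty$ and $T/\Delta\to\infty$. Its jump measure ranges over a nonparametric class whose members have a uniformly nontrivial absolutely continuous part. Assume a uniform bound on the jump moments up to order $p$, where $p\ge K$ and $p>2$. We prove that processes sharing their first $K$ cumulants are uniformly indistinguishable if and only if $T=o(\min\{\Delta^K,(\Delta\log\Delta)^{p/2}\})$. This replaces a sufficient condition of Duval (2014) by the exact one. The same condition is necessary and sufficient for the whole experiment to be asymptotically equivalent to observing the standardized cumulants of orders $2,\dots,K$ in independent Gaussian noise. Under a uniform exponential moment we let $K$ grow with $T$. Equivalence with this Gaussian model then holds for some $K$ if and only if $\Delta\gg(\log T/\log\log T)^4$. The exponent $4$ becomes $5/2$ on the subclass with zero third cumulant.

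**AMS subject classifications:** 62B15, 62M99, 60G51.
**Keywords:** Compound Poisson process, Le Cam distance, Macroscopic sampling, Cumulants.

## 1 Introduction

### 1.1 Motivation and statistical setting

A jump process sampled on a coarse grid looks like a Brownian motion. A long record nevertheless keeps a trace of the jumps, because small departures from normality accumulate over many increments. The purpose of this paper is to describe the information that remains.

Let $\nu=\lambda f$ be a finite measure on $\mathbb R\setminus\{0\}$, where $\lambda$ is the intensity of a Poisson process $R$ and $f$ is the law of i.i.d. jumps $(\xi_i)$ independent of $R$. Set
$$X_t=\sum_{i=1}^{R_t}\xi_i-t\int x\,\nu(dx),\qquad \kappa_k(\nu)=\int x^k\,\nu(dx).$$
The drift vanishes when the jumps are centered. For $k\ge2$, $\kappa_k$ is the $k$th cumulant of $X_1$. We observe
$$\big(X_{i\Delta}-X_{(i-1)\Delta},\ i=1,\dots,n\big),\qquad n=\lfloor T/\Delta\rfloor. \tag{1}$$
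The regime is always *macroscopic*: $\Delta=\Delta_T\to\infty$ and $n\to\infty$ as $T\to\infty$.

Duval [7] asked which parameters can be estimated from (1), and when (1) is asymptotically equivalent to a Gaussian experiment. Theorem 3 of [7] treats regular jump densities. It shows that the samples of two processes with the same $\kappa_2,\dots,\kappa_K$ merge in total variation if
$$T\Delta^{-(K+1)/2}=o\big((\log n)^{-1/4}\big). \tag{2}$$
It also gives equivalence with the increments of a Brownian motion under (2) with $K=2$, or with $K=3$ when $\kappa_3=0$.

The closest later work that we know is by Carpentier, Duval and Mariucci [4]. For bounded jumps, under conditions on the characteristic function, they prove matching upper and lower bounds on the total variation distance to Brownian increments. In our setting these give the thresholds $T=o(\Delta^2)$ and, when $\kappa_3=0$, $T=o(\Delta^3)$. Duval and Hoffmann [8] study a one-parameter lattice model. Coca [5] and Duval and Kappus [9] estimate the jump density when $\Delta$ is at most a small multiple of $\log T$. Mariucci [12] proves equivalence with a white noise model for high frequency data. These works do not identify the nonparametric macroscopic experiment once the Brownian approximation fails.

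### 1.2 Main results

We work on nonparametric classes of jump measures with a uniformly nontrivial absolutely continuous part, defined in Section 2. The approximating experiment $\mathcal G_K$ is
$$Y_2=\log\kappa_2+\sqrt{\frac2n}\,Z_2,\qquad Y_k=\frac{\kappa_k}{\kappa_2^{k/2}}+\sqrt{\frac{k!\,\Delta^{k-2}}{n}}\,Z_k,\quad 3\le k\le K, \tag{3}$$
with independent standard Gaussian variables $Z_k$.

- Suppose that the jump moments are uniformly bounded up to order $p$, with $p\ge K$ and $p>2$. Theorem 1 shows that the exact form of (2), uniformly over the class, is $T=o(\min\{\Delta^K,(\Delta\log\Delta)^{p/2}\})$. It also shows that this condition is necessary and sufficient for (1) to be globally equivalent to $\mathcal G_K$.
- Suppose that the jumps have a uniform exponential moment. Theorem 2 shows that (1) is equivalent to $\mathcal G_K$, for a suitable $K$ depending on $T$, exactly when $\Delta\gg(\log T/\log\log T)^4$. When $\kappa_3=0$ the exponent is $5/2$.

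Section 2 defines the experiments. Section 3 states and interprets the results. Section 4 discusses their limits and the origin of the methods. Section 5 contains the proofs.

## 2 Building up the experiments

### 2.1 Classes of jump measures

Fix $B\ge10$. The only regularity that we require is the following.

**(A)** There is a function $g$, possibly depending on $\nu$, such that $\nu(dx)\ge g(x)dx$, $\;0\le g\le B\,\mathbf 1_{[-B,B]}$ and $\int g\ge1/B$.

Any measure with a nonzero absolutely continuous part satisfies (A) for $B$ large enough. For real $p>2$ define
$$\mathcal P_p=\Big\{\nu\text{ satisfying (A)}:\ \int(x^2+|x|^p)\,\nu(dx)\le B\Big\},$$
and let
$$\mathcal P_\infty=\Big\{\nu\text{ satisfying (A)}:\ \int|x|^k\,\nu(dx)\le k!\,B^k\text{ for all }k\ge2\Big\}.$$

### 2.2 Definition of the experiments

Let $P_\nu$ be the law of $X_\Delta$. On a given class of measures, (1) generates the experiment $\mathcal X=\{P_\nu^{\otimes n}\}$. Put
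$$\gamma_2(\nu)=\frac{\log\kappa_2}{\sqrt2},\qquad\gamma_k(\nu)=\frac{\kappa_k}{\sqrt{k!}\,\kappa_2^{k/2}\Delta^{k/2-1}}\quad(k\ge3),$$
and $\gamma=(\gamma_2,\dots,\gamma_K)$. After rescaling its coordinates, (3) is $\mathcal G_K=\{\mathcal N(\sqrt n\,\gamma(\nu),\mathrm{Id})\}$. The Brownian experiment is $\mathcal W=\{\mathcal N(0,\Delta\kappa_2(\nu))^{\otimes n}\}$.

Write $\|P-Q\|_{TV}=\sup_E|P(E)-Q(E)|$. The deficiency of $\{P_\nu\}$ with respect to $\{Q_\nu\}$ is $\inf_M\sup_\nu\|MP_\nu-Q_\nu\|_{TV}$, where $M$ ranges over Markov kernels. The Le Cam distance is the larger of the two deficiencies. Two experiments are *asymptotically equivalent*, written $\mathcal E\approx\mathcal F$, if this distance tends to $0$.

## 3 Asymptotic equivalence results

### 3.1 Finitely many moments

**Theorem 1.** *Let $K\ge2$ be an integer, and let $p\ge K$ and $p>2$. In a macroscopic regime the following are equivalent.*

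*(a)* $\;T=o\big(\min\{\Delta^K,(\Delta\log\Delta)^{p/2}\}\big)$.

*(b)* $\;\|P_\nu^{\otimes n}-P_{\nu'}^{\otimes n}\|_{TV}\to0$ *uniformly over all $\nu,\nu'\in\mathcal P_p$ such that $\kappa_k(\nu)=\kappa_k(\nu')$ for $2\le k\le K$.*

*(c)* $\;\mathcal X\approx\mathcal G_K$ *on $\mathcal P_p$.*

**Corollary 1.** *On $\mathcal P_p$ with $p>2$, we have $\mathcal X\approx\mathcal W$ if and only if (a) holds with $K=2$. On $\{\nu\in\mathcal P_p:\kappa_3=0\}$ with $p\ge3$, we have $\mathcal X\approx\mathcal W$ if and only if (a) holds with $K=3$.*

### 3.2 Exponential moments

**Theorem 2.** *Consider a macroscopic regime, and put $K_T=\lceil4\log T/\log\Delta\rceil$.*

1. *If*
$$\Delta\Big(\frac{\log\log T}{\log T}\Big)^4\to\infty, \tag{4}$$
*then $\mathcal X\approx\mathcal G_{K_T}$ on $\mathcal P_\infty$.*
2. *If (4) fails, there is no choice of integers $K=K(T)\ge2$ for which $\mathcal X\approx\mathcal G_K$ on $\mathcal P_\infty$.*

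*Both statements hold on $\{\nu\in\mathcal P_\infty:\kappa_3=0\}$ with the exponent $4$ in (4) replaced by $5/2$.*

### 3.3 Interpretation

Statement (b) is the conclusion of [7, Theorem 3, part 1], made uniform over the class. That theorem mentions only $K$ moments, but its proof expands the characteristic function of the jumps with a remainder of order $K+1$. The natural comparison is therefore with $p=K+1$. In that case the power of $\Delta$ in (2) is correct, and the factor $(\log n)^{-1/4}$ should be $(\log\Delta)^{(K+1)/2}$. Additional moments improve the power. For $p\ge2K$ the condition is $T=o(\Delta^K)$.

The two terms in (a) reflect two ways of separating processes with equal cumulants up to order $K$. One is to estimate the next cumulant. The other is to detect a single jump of size about $\sqrt{\Delta\log\Delta}$.

Statement (c) also gives positive results. Existence of consistent estimators in general parametric families is raised as an open question in [7, Section 4]. With exponential moments it has the following answer, where estimators may be randomized.

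**Corollary 2.** *Let $\Theta$ be a compact subset of a Euclidean space. Let $\nu_\theta\in\mathcal P_\infty$, with each map $\theta\mapsto\kappa_k(\nu_\theta)$ continuous. Suppose that there is a smallest $d$ for which $\theta\mapsto(\kappa_2,\dots,\kappa_{d+1})(\nu_\theta)$ is injective, and that $d\ge2$. In a macroscopic regime, a uniformly consistent estimator of $\theta$ exists if and only if $T/\Delta^d\to\infty$.*

For exponential jumps with unknown intensity and scale, $d=2$. This recovers the boundary $\Delta\asymp\sqrt T$ found in [7, Section 2].

The threshold (4) has a different origin. About $K\asymp\log T/\log\Delta$ cumulants are visible. Their information matrix differs from the identity by entries of order $\kappa_3k^{3/2}/\sqrt\Delta$ next to the diagonal. Each entry is small, but together they have Hilbert–Schmidt norm of order $K^2/\sqrt\Delta$. This quantity tends to $0$ exactly under (4).

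## 4 Discussion

**Scope.** The negative part of Theorem 2 concerns the models $\mathcal G_K$. It leaves open equivalence with other Gaussian experiments below the threshold. The necessity statements concern whole classes, and the measures that witness them may depend on $T$. These measures are centered and have piecewise polynomial densities, so they satisfy the regularity condition of [7]. Lattice jumps are excluded by (A).

**Origin of the methods.** Truncation, exponential tilting and Edgeworth expansions are classical [14]. Remainders involving powers of $n\log n$ under a finite moment appear in the entropic central limit theorem of Bobkov, Chistyakov and Götze [3]. Rare large jumps are separated from the rest in [4]. The noise levels in (3) are the classical asymptotic standard deviations of sample cumulants under normality. A similar ordering of information by moments occurs in Gaussian mixtures at low signal-to-noise ratio [2].

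We handle expansions of growing order through the Bargmann isometry; see [10]. Local approximation by exponential families follows Le Cam [11]. The passage from local to global equivalence is the sample splitting argument of Nussbaum [13]. The last step of the lower bound adapts the standard comparison of Gaussian shifts [15].

## 5 Proofs

### 5.1 Preparation

All estimates are uniform over the class and are asserted for large $T$. The positive constants $c,C$ may change from line to line. We write $\epsilon=\Delta^{-1/2}$, and $\phi$ for the standard normal density. The Hellinger distance $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ satisfies $H^2\le\int|dP-dQ|$ and
$$1-e^{-mH^2(P,Q)/2}\le\|P^{\otimes m}-Q^{\otimes m}\|_{TV}\le\sqrt m\,H(P,Q). \tag{5}$$

We use three facts on Gaussian laws. First, $\|\mathcal N(x,\Sigma)-\mathcal N(x',\Sigma)\|_{TV}\le|\Sigma^{-1/2}(x-x')|$. Second, by [6, Theorem 1.1], for distinct positive definite matrices $\Sigma_1,\Sigma_2$,
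$$\frac1{100}\le\frac{\|\mathcal N(0,\Sigma_1)-\mathcal N(0,\Sigma_2)\|_{TV}}{\min\{1,\|\Sigma_1^{-1/2}\Sigma_2\Sigma_1^{-1/2}-\mathrm{Id}\|_{HS}\}}\le\frac32. \tag{6}$$
Third, a centered Gaussian law gives a symmetric convex set at least as much mass as any translate of that set (Anderson [1]).

Condition (A) implies
$$\int(1-\cos ux)\,g(x)\,dx\ge c\min(u^2,1),\qquad u\in\mathbb R. \tag{7}$$
Indeed, for small $t>0$ the set $\{|x|\le B:1-\cos ux\le t\min(u^2,1)\}$ has Lebesgue measure at most $C\sqrt t$. It thus carries at most half the mass of $g$ when $t$ is small in terms of $B$. In particular $c\le\kappa_2\le C$.

**Two settings.** Let $\ell\in\{3,4\}$ and $\omega=(\ell-2)/(\ell+1)$, so that $1/\omega$ is $4$ or $5/2$. Sections 5.1–5.4 apply in either of the following settings.

- **(I)** The class is $\mathcal P_p$, the numbers $K$ and $p$ are fixed, (a) holds, and $\ell=3$.
- **(II)** The class is $\mathcal P_\infty$ if $\ell=3$, and $\mathcal P_\infty\cap\{\kappa_3=0\}$ if $\ell=4$. Moreover $K=K_T$ and $\log T=O(\Delta^\omega\log\Delta)$.

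The function $x/\log x$ is eventually increasing and is regularly varying of index $1$. Hence (4), with exponent $1/\omega$, is equivalent to
$$\log T=o(\Delta^\omega\log\Delta). \tag{8}$$

Let $A\ge12$ be a constant depending only on $B$, to be fixed in the proof of Lemma 2. Put
$$r=\sqrt{A\log n},\qquad I=[-r,r],\qquad N=K+\Big\lceil\frac{60\log n}{\log(\Delta\wedge n)}\Big\rceil,\qquad\zeta=\epsilon^{\ell-2}r^\ell.$$
In both settings
$$N=o(\log n),\quad K=O(\Delta^\omega),\quad r\le\Delta^{\omega/2+o(1)},\quad\epsilon r\le\Delta^{-3/10+o(1)},\quad\zeta\le\Delta^{-\omega/2+o(1)}. \tag{9}$$

**Polynomials.** Let $\mathbb V$ be the space of real polynomials of degree at most $N$, with orthonormal basis $e_j=z^j/\sqrt{j!}$ and norm $\|\cdot\|$. The map
$$\mathcal HG(x)=\int G(x+it)\phi(t)\,dt$$
sends $z^j$ to the Hermite polynomial $\mathrm{He}_j$, and is an isometry from $\mathbb V$ into $L^2(\phi)$. For a power series $F=\sum F_jz^j$, let $\Pi F$ be its truncation at degree $N$. Define the submultiplicative norm $[F]=\sum|F_j|(2r)^j$.

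**Lemma 1.** *Let $F$ be a real power series and $G,G'\in\mathbb V$.*

*(i)* $\|\Pi(FG)\|\le[F]\,\|G\|$ *and* $\sup_I|\mathcal H\Pi F|\le[F]$.

*(ii)* $[G]\le b\|G\|$, *where* $b=n^{o(1)}$.

*(iii)* $\int_{I^c}|\mathcal HG\,\mathcal HG'|\phi\le n^{-2}\|G\|\|G'\|$, *and* $\int_{I^c}|G(x+it)|\phi(t)dt\le n^{-2}\|G\|$ *for $x\in I$.*

*Proof.* The operator $G\mapsto\Pi(zG)$ has norm $\sqrt N\le r$. Minkowski's inequality gives $|\mathrm{He}_j(x)|\le(|x|+\sqrt j)^j$. These two bounds prove (i).

For $0<t\le1$ and $y\ge0$ we have $\sum_{j\le N}y^j/j!\le t^{-N}e^{ty}$. By Cauchy–Schwarz, (ii) holds with $b^2=\sum_{j\le N}(2r)^{2j}/j!$. For every fixed $t$ this is at most $n^{4At+o(1)}$, so $b=n^{o(1)}$.

Now take $t=1/16$. If $|y|\ge r$ and $|z|\le2|y|$, both $|G(z)|$ and $|\mathcal HG(y)|$ are at most $4^Ne^{y^2/8}\|G\|$. Finally $\int_{I^c}16^Ne^{y^2/4}\phi(y)dy\le C16^Nn^{-A/4}\le n^{-2}$. This proves (iii). ∎

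### 5.2 Approximation of one increment

For $s>0$ such that $|\kappa_2(\nu)/s^2-1|\le n^{-1/3}$, put
$$a_k(\nu,s)=\frac{\kappa_k(\nu)s^{-k}\epsilon^{k-2}-\mathbf 1_{k=2}}{\sqrt{k!}},\qquad2\le k\le K.$$
For a suitable $C_0=C_0(B)$, this vector belongs to the convex set
$$\mathcal A=\Big\{a:\ |a_2|\le n^{-1/3},\quad|a_k|\le\sqrt{k!}\,(C_0\epsilon)^{k-2}\ \ (k\ge3),\quad a_3=0\text{ if }\ell=4\Big\}.$$
For $a\in\mathbb R^{K-1}$ write $D_a=\sum_{k=2}^Ka_ke_k$. On $\mathcal A$ we have $[D_a]\le C(r^2n^{-1/3}+\zeta)=o(1)$. For $a\in\mathcal A$ define
$$Q_a=\mathcal H\Pi e^{D_a},\qquad q_a=\frac{\phi\,Q_a\mathbf 1_I}{\int_I\phi\,Q_a}.$$
By Lemma 1, $Q_a=1+o(1)$ on $I$ and $\int_I\phi Q_a=1+O(n^{-2})$. Thus $q_a$ is a probability density and $q_a\le2\phi$.

The truncation $\Pi$ has a negligible effect. Let $\varrho=\min(\Delta^{(\ell-2)/(2\ell)},n^{1/6})$. Then $\sum_k|a_k|\varrho^k/\sqrt{k!}\le C$ on $\mathcal A$, and $2r/\varrho\le(\Delta\wedge n)^{-1/30}$ by (9). Therefore
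$$[e^{D_a}-\Pi e^{D_a}]\le C(2r/\varrho)^N\le Cn^{-2}. \tag{10}$$

**Lemma 2.** *Let $U=X_\Delta/(s\sqrt\Delta)$ and $a=a(\nu,s)$. Then $H^2(\mathrm{Law}(U),q_a)=o(1/n)$.*

*Proof.* Let $\mu$ be $\Delta$ times the image of $\nu$ under $x\mapsto x\epsilon/s$. This is the Lévy measure of $U$.

*Step 1: the Laplace transform.* We construct $U'$ with $\mathbb P(U\ne U')=o(1/n)$, whose log-Laplace transform $\psi$ exists for $|\mathrm{Re}\,z|\le r$ and satisfies
$$\psi(z)=\frac{z^2}2+D_a(z)+\rho(z),\qquad|\rho(z)|\le o(n^{-1/2})(1+|z|)^{\bar p}\quad\text{for }|z|\le2r. \tag{11}$$
Here $\bar p=\lfloor p\rfloor$ in (I) and $\bar p=0$ in (II).

In (II) take $U'=U$. Since $2Br\epsilon/s\le\Delta^{-1/4}$,
$$|\rho(z)|\le\Delta\sum_{k>K}(2Br\epsilon/s)^k\le2\Delta^{1-K/4}\le2/n.$$

In (I) put $\eta=\Delta^{1-p/2}$, so that $\int|y|^p\mu(dy)\le C\eta$. Let $\tau=\delta\sqrt{\log\Delta}$, where $2\delta\sqrt{AK}=(p-2)/10$. Obtain $U'$ from $U$ by deleting the jumps of absolute size above $\tau$ and keeping the drift. By (a), $\mathbb P(U\ne U')\le C\eta\tau^{-p}=o(1/n)$. Moreover
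$$\psi(z)=\int_{|y|\le\tau}(e^{zy}-1-zy)\,\mu(dy)-z\int_{|y|>\tau}y\,\mu(dy).$$
We have $\int_{|y|>\tau}|y|^k\mu(dy)\le C\eta$ for $k\le\bar p$, and $\int_{|y|\le\tau}|y|^{\bar p+1}\mu(dy)\le C\tau\eta$. Taylor's formula gives, for $|z|\le2r$,
$$\psi(z)=\sum_{k=2}^{\bar p}\frac{z^k}{k!}\int y^k\mu(dy)+O\big(\eta\,\tau\,r^{\bar p+1}e^{2r\tau}\big).$$
Since $r^2\le AK\log\Delta$, the remainder is $O(\eta^{3/4})$. This is $o(n^{-1/2})$, because $n\eta\le(\log\Delta)^{p/2}$. The terms with $k>K$ are $O(\epsilon^{K-1}(1+|z|)^{\bar p})$, and $n\epsilon^{2(K-1)}\le T/\Delta^K\to0$. This proves (11).

*Step 2: inversion.* Let $\mu_0\le\mu$ be the part of $\mu$ coming from $g$. It is supported in $|y|\le C\epsilon$ and has mass $\Lambda\asymp\Delta$. Write $U'=V_0+V_1$, where $V_0$ is the sum of the jumps governed by $\mu_0$ and $V_1$ is independent of $V_0$.

Let $\tilde f$ be the subprobability density of $U'$ on the event that $V_0$ has at least two jumps. The complement of this event has probability at most $e^{-c\Delta}$. With $w(z)=\int e^{zy}\mu_0(dy)$, the Laplace transform of $\tilde f$ is
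$$\Phi(z)=e^{-\Lambda}\big(e^{w(z)}-1-w(z)\big)\,\mathbb Ee^{zV_1}.$$

Let $z=x+it$ with $x\in I$. Then $e^{-\Lambda}|\mathbb Ee^{zV_1}|\le e^{\psi(x)-w(x)}$. On the support of $\mu_0$ we have $1/2\le e^{xy}\le2$. Hence $w(x)\asymp\Delta$ and, by (7), $w(x)-\mathrm{Re}\,w(z)\ge c\min(t^2,\Delta)$. Using also $|e^w-1-w|\le|w|^2e^{\max(\mathrm{Re}\,w,0)}$, we get
$$|\Phi(z)-e^{\psi(z)}|\le e^{\psi(x)-c\Delta},\qquad|e^{\psi(z)}|\le e^{\psi(x)-c\min(t^2,\Delta)},\qquad|\Phi(z)|\le|w(z)|^2e^{\psi(x)-c\min(t^2,\Delta)}.$$
Here $c$ depends only on $B$. Plancherel's identity gives $\int|w(x+it)|^2dt\le C\Delta^{5/2}$. So Fourier inversion applies:
$$\tilde f(x)=\frac1{2\pi}\int\Phi(x+it)\,e^{-(x+it)x}\,dt.$$

Use the first two bounds for $|t|\le\sqrt\Delta$ and the third for $|t|>\sqrt\Delta$. By (11), $e^{\psi(x)-x^2}\le C\phi(x)$. Also $z^2/2-zx=-(x^2+t^2)/2$. It follows that
$$\frac{\tilde f(x)}{\phi(x)}=\int_Ie^{D_a(x+it)+\rho(x+it)}\phi(t)\,dt+O\big(e^{-cr^2}+\Delta^{5/2}e^{-c\Delta}\big).$$
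Fix $A=\max(12,2/c)$. The last term is then $O(n^{-2})$.

Now remove $\rho$ by (11), replace $e^{D_a}$ by $\Pi e^{D_a}$ by (10), and extend the integral to $\mathbb R$ by Lemma 1(iii). This yields
$$|\tilde f(x)/\phi(x)-Q_a(x)|\le o(n^{-1/2})(1+|x|)^{\bar p},\qquad x\in I.$$

*Step 3: conclusion.* The last bound gives $\int_I(\tilde f^{1/2}-q_a^{1/2})^2\le\int_I(\tilde f-q_a)^2/q_a=o(1/n)$. Chernoff's bound and (11) give $\mathbb P(|U'|>r)\le Ce^{-r^2/2}=o(1/n)$. So the law of $U$ and the measure $\tilde f\mathbf 1_Idx$ are at $L^1$ distance $o(1/n)$. The triangle inequality for $H$ finishes the proof. ∎

### 5.3 Local Gaussian approximation

Let $\partial$ denote differentiation. It is adjoint to multiplication by $z$ for the inner product of $\mathbb V$. Define the symmetric matrix
$$\Gamma_{jk}=\Big\langle e_j,\ \sum_{i=1}^{\ell-1}\binom\ell iz^i\partial^{\ell-i}e_k\Big\rangle,\qquad2\le j,k\le K.$$
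Its entries are nonnegative and vanish for $|j-k|>\ell-2$. They satisfy $\Gamma_{jk}\le Ck^{\ell/2}$ and
$$\Gamma_{k+\ell-2,k}=\ell k\sqrt{(k+\ell-2)!/k!}\ge k^{\ell/2}. \tag{12}$$
By (9), whenever $|\alpha|\le C\epsilon^{\ell-2}$,
$$\|\alpha\Gamma\|_{op}=o(1),\qquad\|\alpha\Gamma\|_{HS}\le C(K/\Delta^\omega)^{(\ell+1)/2}. \tag{13}$$

**Lemma 3.** *Let $a\in\mathcal A$ with $a_2=0$, and let $\alpha$ be the coefficient of $z^\ell$ in $D_a$. There is a map $S:\mathbb R\to\mathbb R^{K-1}$, centered under $q_a$ and with $|S|\le n^{o(1)}$, such that*
$$H^2\big(q_{a+u},(1+u\cdot S)q_a\big)=o(1/n)\qquad\text{whenever }a+u\in\mathcal A,\ |u|\le n^{-2/5}.$$
*Its covariance matrix $J$ satisfies $\|J-\mathrm{Id}+\alpha\Gamma\|_{HS}=o(1)$.*

*Proof.* Put $G_u=\mathcal H\Pi(e^{D_a}D_u)$, which is linear in $u$. By Lemma 1, on $I$,
$$|G_u|\le2b|u|,\qquad|Q_{a+u}-Q_a-G_u|\le Cb^2|u|^2\quad(|u|\le n^{-2/5}).$$
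Since $\int G_u\phi=0$, we also have $\int_IG_u\phi=O(n^{-2}|u|)$.

Define $S$ on $I$ by $u\cdot S=G_u/Q_a-\int(G_u/Q_a)q_a$, and set $S=0$ elsewhere. Then $|S|\le Cb$, and $q_{a+u}/q_a=1+u\cdot S+O(n^{-4/5+o(1)})$ on $I$. This proves the Hellinger bound.

Now let $|u|=1$ and $\zeta'=\zeta(\zeta+\epsilon r)$. We have $[\alpha z^\ell]\le C\zeta$ and $[e^{D_a}-1-\alpha z^\ell]\le C\zeta'$. By Lemma 1(i), and because $N\ge K+\ell$,
$$\|G_u-\mathcal HD_u-\alpha\mathcal H(z^\ell D_u)\|_{L^2(\phi)}\le C\zeta',\qquad\sup_I|Q_a^{-1}-1+\alpha\mathrm{He}_\ell|\le C\zeta'.$$
Since $u^\top Ju=\int_IG_u^2Q_a^{-1}\phi+O(n^{-2})$, it follows that
$$u^\top Ju=\int_I\Big((\mathcal HD_u)^2+2\alpha\,\mathcal HD_u\,\mathcal H(z^\ell D_u)-\alpha\,\mathrm{He}_\ell\,(\mathcal HD_u)^2\Big)\phi+O(\zeta'+n^{-2}).$$

The product formula for Hermite polynomials reads
$$\mathrm{He}_\ell\,\mathcal HD_u=\mathcal H\sum_{i=0}^\ell\binom\ell iz^i\partial^{\ell-i}D_u.$$
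The sum lies in $\mathbb V$ and has norm at most $Cr^\ell$. So Lemma 1(iii) lets us extend the integral to $\mathbb R$. The terms $i=0$ and $i=\ell$ then cancel the term $2\alpha\langle D_u,z^\ell D_u\rangle$, leaving
$$u^\top Ju=1-\alpha\,u^\top\Gamma u+O(\zeta'+n^{-2}).$$
This bounds the operator norm of the symmetric matrix $J-\mathrm{Id}+\alpha\Gamma$. Its Hilbert–Schmidt norm is at most $C\sqrt K(\zeta'+n^{-2})$, which tends to $0$ by (9). ∎

The next lemma does not depend on the setting or on the dimension.

**Lemma 4.** *Let $P$ be a probability on $\mathbb R$. Let $S$ be a $P$-centered vector statistic with covariance $J$, possibly singular, and with $|S|\le m^{1/30}$. For large $m$, the experiments*
$$\big\{((1+u\cdot S)P)^{\otimes m}\big\}\quad\text{and}\quad\big\{\mathcal N(\sqrt m\,Ju,J)\big\},\qquad|u|\le m^{-2/5},$$
*are at Le Cam distance at most $Cm^{-1/40}$, where $C$ is absolute.*

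*Proof.* Put $\beta=m^{1/30}$, $\chi=\beta m^{-2/5}$, $\sigma=m^{-1/8}$ and $h=\sqrt m\,u$. Let $\tilde P_u$ be the probability proportional to $e^{u\cdot S}P$. Its $P$-density is $1+u\cdot S+O(\chi^2)$. By (5), replacing $(1+u\cdot S)P$ by $\tilde P_u$ costs at most $C\sqrt m\,\chi^2=Cm^{-7/30}$.

Consider any exponential family with likelihood ratios $e^{h\cdot W-\Psi(h)}$. Let $V=W+\sigma Z$, where $Z$ is an independent standard Gaussian vector. If $Z$ is given the law $\mathcal N(\sigma h,\mathrm{Id})$ instead, the joint likelihood ratio becomes $e^{h\cdot V-\Psi(h)-\sigma^2|h|^2/2}$. Then $V$ is sufficient, so one kernel recovers the original observation from $V$ for all $h$. Changing the law of $Z$ costs at most $\sigma|h|\le m^{-1/40}$. Thus the family is within $m^{-1/40}$ of the experiment that observes $V$.

Apply this to $\{\mathcal N(Jh,J)\}$, and to $\{\tilde P_u^{\otimes m}\}$ with $W=m^{-1/2}\sum_iS(U_i)$. It remains to compare the law of $V$ in the second family with $\mathcal N(Jh,J+\sigma^2\mathrm{Id})$.

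For a Borel set $E$, the function $w\mapsto\mathbb P(w+\sigma Z\in E)$ has third directional derivatives bounded by $C\sigma^{-3}$. Replace the summands of $W$ one at a time by Gaussian vectors with the same mean and covariance. By Taylor's formula, the law of $V$ changes by at most $C\beta^3\sigma^{-3}m^{-1/2}=Cm^{-1/40}$ in total variation. Finally,
$$|\mathbb E_uW-Jh|\le C\sqrt m\,\beta\chi^2,\qquad\|\mathrm{Cov}_uW-J\|_{HS}\le C\beta^2\chi.$$
After division by $\sigma$ and $\sigma^2$ respectively, these are $Cm^{-3/40}$ and $Cm^{-1/20}$. The Gaussian bounds of Section 5.1 conclude the proof. ∎

For $\nu_0$ in the class, let $\mathcal V(\nu_0)=\{\nu:|\gamma(\nu)-\gamma(\nu_0)|\le\frac12n^{-2/5}\}$.

**Proposition 1.** *Let $n/3\le m\le n$. Uniformly in $\nu_0$, on $\mathcal V(\nu_0)$,*
$$\{P_\nu^{\otimes m}\}\approx\big\{\mathcal N\big(\sqrt m\,(\gamma(\nu)-\gamma(\nu_0)),\tilde J^{-1}\big)\big\}.$$
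*Here $\tilde J$ depends on $\nu_0$ but not on $\nu$, and $\|\tilde J-\mathrm{Id}+\alpha\Gamma\|_{HS}=o(1)$. The coefficient is $\alpha=\gamma_\ell(\nu_0)/\sqrt{\ell!}$, or $\alpha=0$ if $K<\ell$.*

*Proof.* Take $s^2=\kappa_2(\nu_0)$. Put $v=\gamma(\nu)-\gamma(\nu_0)$ and $u=a(\nu,s)-a(\nu_0,s)$. Then
$$u_2=\frac{e^{\sqrt2v_2}-1}{\sqrt2},\qquad u_k=(\gamma_k(\nu_0)+v_k)\,e^{kv_2/\sqrt2}-\gamma_k(\nu_0)\quad(k\ge3).$$
Because $K\epsilon^2\to0$,
$$\sum_{k=3}^Kk^2\gamma_k^2\le\sum_{k=3}^Kk^2\,k!\,(C_0\epsilon)^{2(k-2)}=O(\epsilon^2). \tag{14}$$
Hence $u=Mv+O(K^2|v|^2)$, where $M$ depends only on $\nu_0$ and $\|M-\mathrm{Id}\|_{HS}=O(\epsilon)$. In particular $|u|\le n^{-2/5}$ and $\sqrt m\,|u-Mv|=o(1)$.

Lemmas 2, 3 and 4 give $\{P_\nu^{\otimes m}\}\approx\{\mathcal N(\sqrt m\,Ju,J)\}$. By (13), $\|J-\mathrm{Id}\|_{op}=o(1)$. We may therefore replace $u$ by $Mv$ and multiply the observation by $(JM)^{-1}$. The claim follows with $\tilde J=M^\top JM$, since $\|\tilde J-J\|_{HS}=O(\epsilon)$. ∎

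### 5.4 Proof of sufficiency in Theorems 1 and 2

#### A preliminary estimator

**Lemma 5.** *There is an estimator $\hat\gamma$, based on $\lfloor n/2\rfloor$ increments, such that $|\hat\gamma-\gamma(\nu)|\le Cn^{-9/20}$ with probability tending to $1$ uniformly.*

*Proof.* Let $\mathbf c(a)=(\langle e_j,\Pi e^{D_a}\rangle)_{2\le j\le K}$. Its first coordinate is $a_2$. By Lemma 1(iii) and $q_a\le2\phi$, under $q_a$ the statistic $\mathcal He_j$ has mean $\mathbf c_j(a)+O(n^{-2})$ and variance at most $2$.

Take two disjoint blocks of $\lfloor n/4\rfloor$ increments. Let $\Delta\hat s^2$ be the mean square of the first block. Apply Lemma 2 with $s^2=\kappa_2$, and recall that $\mathcal He_2=(x^2-1)/\sqrt2$. Chebyshev's inequality gives $|\hat s^2/\kappa_2-1|\le n^{-9/20}$ with probability $1-o(1)$.

Condition on such a value of $\hat s$, and put $a=a(\nu,\hat s)$. Divide the second block by $\hat s\sqrt\Delta$, and let $\hat{\mathbf c}_j$ be the empirical mean of $\mathcal He_j$ over it. Lemma 2 and Chebyshev's inequality give $|\hat{\mathbf c}-\mathbf c(a)|\le n^{-9/20}$ with probability $1-o(1)$.

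The derivative of $\mathbf c$ at $a$ sends $u$ to the coordinates $2,\dots,K$ of $\Pi(e^{D_a}D_u)$. By Lemma 1(i), it differs from the identity by at most $[e^{D_a}-1]=o(1)$ in operator norm. As $\mathcal A$ is convex, $\frac12|a-a'|\le|\mathbf c(a)-\mathbf c(a')|\le2|a-a'|$ on $\mathcal A$. So a minimizer $\hat a$ of $|\hat{\mathbf c}-\mathbf c(\cdot)|$ over a finite $n^{-1}$-net of $\mathcal A$ satisfies $|\hat a-a|\le Cn^{-9/20}$.

Set $\hat\gamma_2=(\log\hat s^2)/\sqrt2$ and $\hat\gamma_k=\hat a_k$ for $k\ge3$. If $\hat s=0$, define $\hat\gamma$ arbitrarily. The identity $a_k=\gamma_k(\kappa_2/\hat s^2)^{k/2}$ for $k\ge3$, together with (14), completes the proof. ∎

#### Completion of the proof

Assume setting (I), or setting (II) together with (8). Then $K=o(\Delta^\omega)$. By (13) and (6), the covariance $\tilde J^{-1}$ in Proposition 1 may be replaced by $\mathrm{Id}$. Write
$$\mathcal X^m=\{P_\nu^{\otimes m}\},\qquad\mathcal G^m=\{\mathcal N(\sqrt m\,\gamma(\nu),\mathrm{Id})\}.$$
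We have shown that $\mathcal X^m\approx\mathcal G^m$ on $\mathcal V(\nu_0)$, uniformly in $\nu_0$, for $n/3\le m\le n$.

Let $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. The range of $\gamma$ is bounded. Choose finitely many measures $\nu_j$ in the class whose images form an $n^{-1/2}$-net of this range. Given $\hat\gamma$ from Lemma 5, let $\hat\jmath$ index the nearest point of the net. Then $\nu\in\mathcal V(\nu_{\hat\jmath})$ with probability $1-o(1)$.

Keep the first $n_1$ increments. To the second, independent factor apply the local kernel attached to $\mathcal V(\nu_{\hat\jmath})$, in either direction. This gives, over the whole class,
$$\mathcal X^{n_1}\otimes\mathcal X^{n_2}\approx\mathcal X^{n_1}\otimes\mathcal G^{n_2}.$$
In $\mathcal G^{n_2}$, the observation divided by $\sqrt{n_2}$ estimates $\gamma$ with the accuracy required in Lemma 5. The same argument with the factors exchanged gives
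$$\mathcal X^{n_1}\otimes\mathcal G^{n_2}\approx\mathcal G^{n_1}\otimes\mathcal G^{n_2}.$$
By sufficiency, the last experiment is exactly equivalent to $\mathcal G^n=\mathcal G_K$. This proves (a)$\Rightarrow$(c) in Theorem 1, and part 1 of Theorem 2 for both classes. ∎

### 5.5 Completion of the proof of Theorem 1

Two measures with the same $\kappa_2,\dots,\kappa_K$ induce the same law in $\mathcal G_K$. Hence (c) implies (b).

To prove that (b) implies (a), let $\nu_0$ have density $\frac32$ on $[-1,1]$. Let $L_j$ denote the Legendre polynomial of degree $j$, restricted to $[-1,1]$, so that $|L_j|\le1$. We identify measures with their densities.

*The next cumulant.* Put $\nu_1=\nu_0+\frac12L_{K+1}\in\mathcal P_p$. Its moments agree with those of $\nu_0$ up to order $K$, and differ at order $K+1$. Let $F=(X_\Delta/\sqrt\Delta)^{K+1}$. By the moment–cumulant formula, the two expectations of $F$ differ by $c\,\epsilon^{K-1}$, and both second moments are bounded. By Cauchy–Schwarz,
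$$|\mathbb E_1F-\mathbb E_0F|\le H(P_{\nu_0},P_{\nu_1})\,(2\mathbb E_0F^2+2\mathbb E_1F^2)^{1/2}.$$
Thus $H^2(P_{\nu_0},P_{\nu_1})\ge c\Delta^{1-K}$. By (5), statement (b) forces $T=o(\Delta^K)$.

*One large jump.* Put $y=4\sqrt{p\Delta\log\Delta}$ and
$$\nu_2=\nu_0+c_1y^{-p}\mathbf 1_{[y,y+1]}-\varphi.$$
Here $\varphi$ is the polynomial of degree at most $K$ on $[-1,1]$ whose moments of orders $0,\dots,K$ equal those of the middle term. Since $p\ge K$, these moments are at most $2^Kc_1$. For a small constant $c_1=c_1(K,p)$ we get $|\varphi|\le\frac12$ and $\nu_2\in\mathcal P_p$. The moments of $\nu_2$ and $\nu_0$ agree up to order $K$.

Under $\nu_0$ we have $\log\mathbb Ee^{tX_\Delta}\le\Delta t^2$ for $|t|\le1$. Therefore $\mathbb P(X_\Delta>y/2)\le e^{-y^2/(16\Delta)}=\Delta^{-p}$.

Under $\nu_2$, a jump in $[y,y+1]$ occurs with probability at least $c\Delta y^{-p}$. The sum of the jumps in $[-1,1]$ is independent of this event, and has mean $o(y)$ and variance $o(y^2)$. Hence $\mathbb P(X_\Delta>y/2)\ge c\Delta y^{-p}$, which is much larger than $\Delta^{-p}$.

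It follows that $H^2(P_{\nu_0},P_{\nu_2})\ge c\Delta(\Delta\log\Delta)^{-p/2}$. By (5), statement (b) forces $T=o((\Delta\log\Delta)^{p/2})$. ∎

### 5.6 Proof of necessity in Theorem 2

Suppose that (8) fails. Along a sequence of values of $T$ we then have $\log n\ge c_0\Delta^\omega\log\Delta$, for some $c_0>0$. Work along this sequence, and put
$$d=\lfloor c_0\Delta^\omega/100\rfloor,\qquad n_0=\lceil\Delta^{90d}\rceil\le n.$$
We study a submodel at sample size $n_0$, where setting (II) applies. We then transfer the result to the sample size $n$, which may be arbitrarily larger.

#### A submodel

Let $\nu_*=\frac32+\frac12L_\ell$ on $[-1,1]$. It takes values in $[1,2]$ and satisfies $\kappa_1=0$, $\kappa_2=1$ and $\kappa_\ell>0$. If $\ell=4$, it also satisfies $\kappa_3=0$.

Let $L_{i,k}$ be the coefficient of $x^k$ in $L_i$. For $u=(u_5,\dots,u_d)$ define, on $[-1,1]$,
$$g_u=\sum_{k=5}^du_k\sqrt{k!}\,\Delta^{k/2-1}\sum_{i=0}^{2d}\big(i+\tfrac12\big)L_{i,k}L_i,\qquad\nu_u=\nu_*+g_u.$$
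By orthogonality, $\int x^kg_u=u_k\sqrt{k!}\,\Delta^{k/2-1}$ for $5\le k\le d$. This integral vanishes for every other $k\le2d$. The Legendre recurrence gives $|L_{i,k}|\le3^i$, so
$$\|g_u\|_\infty\le C^d\sqrt{d!}\,\Delta^{d/2-1}|u|\le\Delta^{d-1}|u|. \tag{15}$$

For $m\in\{n_0,n\}$ consider $u=h/\sqrt m$ with $|h|\le d^2$. Then $\|g_u\|_\infty\to0$, so $\nu_u$ belongs to the class. For $j>2d$, (15) gives $|\gamma_j(\nu_u)-\gamma_j(\nu_*)|\le2C^d\Delta^{(d-j)/2}|u|$. Extend $h$ by zeros. In the norm of square summable sequences,
$$\sqrt m\,\big(\gamma_j(\nu_u)-\gamma_j(\nu_*)\big)_{j\ge2}=h+O\big(d^2(C\epsilon)^d\big)=h+o(1). \tag{16}$$
Write $\mathcal E_m=\{P_{\nu_{h/\sqrt m}}^{\otimes m}:|h|\le d^2\}$.

#### The experiment at sample size $n_0$

The horizon $T_0=n_0\Delta$ satisfies $\log T_0=O(\Delta^\omega\log\Delta)$ and $K_{T_0}\ge d$. Apply Proposition 1 at $\nu_*$ with this horizon, and use (16). We obtain $\mathcal E_{n_0}\approx\{\mathcal N(h,\tilde J^{-1})\}$.

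Let $J_*$ be the principal block of $\tilde J$ with indices $5,\dots,d$. If $Y\sim\mathcal N(h,\tilde J^{-1})$, the corresponding coordinates of $\tilde JY$ are sufficient and have law $\mathcal N(J_*h,J_*)$. Hence
$$\mathcal E_{n_0}\approx\{\mathcal N(h,J_*^{-1}):|h|\le d^2\}. \tag{17}$$
Here $\alpha=\kappa_\ell(\nu_*)\epsilon^{\ell-2}/\ell!$. By (12) and (13), there is $c_2>0$ such that
$$\|J_*-\mathrm{Id}\|_{op}=o(1),\qquad\|J_*-\mathrm{Id}\|_{HS}\ge c\,\epsilon^{\ell-2}d^{(\ell+1)/2}-o(1)\ge c_2. \tag{18}$$

#### Transfer to sample size $n$

Since $\int g_u=0$, the likelihood ratio of the jumps on $[0,\Delta]$, for $\nu_u$ against $\nu_*$, is
$$\mathcal L_u=\prod_{i\le R_\Delta}\Big(1+\frac{g_u}{\nu_*}(\xi_i)\Big).$$
Let $\mathcal S_u=\sum_{i\le R_\Delta}(g_u/\nu_*)(\xi_i)$ and $t_u=\Delta\int g_u^2/\nu_*$. By (15), $t_u\le\Delta^{2d}|u|^2=o(1)$. Under $\nu_*$, the Poisson moment formulas give
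$$\mathbb E\mathcal L_u=1,\qquad\mathbb E\mathcal S_u=0,\qquad\mathbb E\mathcal L_u^2=e^{t_u},\qquad\mathbb E[\mathcal L_u\mathcal S_u]=\mathbb E\mathcal S_u^2=t_u.$$
Consequently $\mathbb E(\mathcal L_u-1-\mathcal S_u)^2=e^{t_u}-1-t_u\le t_u^2$.

The drift is zero for every $u$, so $X_\Delta$ is a fixed function of the jumps. Put $P=P_{\nu_*}$ and define $\dot S$ by $u\cdot\dot S=\mathbb E[\mathcal S_u\mid X_\Delta]$. Conditioning on $X_\Delta$ gives
$$\Big\|\frac{dP_{\nu_u}}{dP}-1-u\cdot\dot S\Big\|_{L^2(P)}\le\Delta^{2d}|u|^2.$$
By (15), $\mathbb E|\dot S|^4\le\Delta^{4d-4}\mathbb ER_\Delta^4\le C\Delta^{4d}$.

Let $S'$ be $\dot S\,\mathbf 1\{|\dot S|\le\Delta^{3d}/2\}$ minus its mean. Then $|S'|\le\Delta^{3d}\le m^{1/30}$ and $\|\dot S-S'\|_{L^2(P)}\le C\Delta^{-d}$. For both values of $m$,
$$\sqrt m\,H\big(P_{\nu_u},(1+u\cdot S')P\big)\le C\big(d^4\Delta^{2d}m^{-1/2}+d^2\Delta^{-d}\big)=o(1).$$
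The statistic $S'$ does not depend on $m$. Let $J'$ be its covariance. By Lemma 4, both $\mathcal E_n$ and $\mathcal E_{n_0}$ are asymptotically equivalent to $\{\mathcal N(J'h,J'):|h|\le d^2\}$. So (17) holds with $\mathcal E_n$ in place of $\mathcal E_{n_0}$.

#### Completion of the proof

Suppose that $\mathcal X\approx\mathcal G_K$ for some $K=K(T)$. The equivalence persists on the submodel $\{\nu_{h/\sqrt n}\}$. Passing to a subsequence, we may assume that $K<d$ throughout or that $K\ge d$ throughout.

If $K<d$, the parameters $h=0$ and $h=(0,\dots,0,1)$ give the same law in $\mathcal G_K$. By (17) and (18), their laws in $\mathcal E_n$ stay apart. This is a contradiction.

If $K\ge d$, then (16) shows that the restriction of $\mathcal G_K$ is asymptotically equivalent to $\{\mathcal N(h,\mathrm{Id})\}$. Hence
$$\{\mathcal N(h,J_*^{-1})\}\approx\{\mathcal N(h,\mathrm{Id})\},\qquad|h|\le d^2. \tag{19}$$

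The eigenvalues of $J_*$ above $1$, or those below $1$, contribute at least half of $\|J_*-\mathrm{Id}\|_{HS}^2$. Let $E$ be the span of the corresponding eigenvectors, and restrict $h$ to $E$. The components orthogonal to $E$ are independent noise and can be discarded. The two experiments in (19) become, in some order, $\{\mathcal N(h,\Sigma_1)\}$ and $\{\mathcal N(h,\Sigma_2)\}$ on $E$, with $\Sigma_1<\Sigma_2\le2\,\mathrm{Id}$.

Let $\mathcal C$ be the set where the density of $\mathcal N(0,\Sigma_1)$ exceeds that of $\mathcal N(0,\Sigma_2)$. It is a centered ellipsoid. Put $\pi_i=\mathcal N(0,\Sigma_i)(\mathcal C)$. Then $\pi_1-\pi_2$ is the total variation distance between the two laws. By (6) and (18), $\pi_1-\pi_2\ge c_3>0$.

In the first experiment, the observation itself is an estimator $\hat h$ with $\mathbb P_h(\hat h-h\in\mathcal C)=\pi_1$ for all $h$.

In the second experiment, put the prior $\mathcal N(0,d^2\Sigma_2)$ on $h\in E$. It gives mass at most $2/d$ to $\{|h|>d^2\}$. The posterior is Gaussian with covariance $d^2(1+d^2)^{-1}\Sigma_2$. By Anderson's inequality and (6), every randomized estimator satisfies $\mathbb P(\hat h-h\in\mathcal C)\le\pi_2+o(1)$ on average over the prior. Therefore
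$$\inf_{h\in E,\ |h|\le d^2}\mathbb P_h(\hat h-h\in\mathcal C)\le\pi_2+o(1).$$
The deficiency of the second experiment with respect to the first is thus at least $c_3-o(1)$. This contradicts (19), and Theorem 2 is proved. ∎

### 5.7 Proof of the corollaries

*Corollary 1.* In both cases $a(\nu,\sqrt{\kappa_2})=0$, and $H^2(q_0,\phi)=O(n^{-2})$. Under (a), Lemma 2 and (5) show that the laws in $\mathcal X$ and $\mathcal W$ merge uniformly in total variation.

Conversely, $\mathcal X\approx\mathcal W$ forces the samples of measures with the same $\kappa_2$ to merge uniformly. Apply this to the pairs of Section 5.5, with $K=2$ or $K=3$. For $K=3$ all these measures have $\kappa_3=0$. This gives (a). ∎

*Corollary 2.* Take $K=d+1$ and $p=2K$. After enlarging $B$, the family lies in $\mathcal P_p$, and (a) reads $T=o(\Delta^{d+1})$.

Suppose that $T/\Delta^d\to\infty$. Aggregate the increments in blocks of length $\lceil T^{1/(d+1/2)}/\Delta\rceil$. The new step $\Delta'$ satisfies $T/\Delta'^d\to\infty$ and $T/\Delta'^{d+1}\to0$. By Theorem 1 the aggregated data are equivalent to (3) with step $\Delta'$, and every noise level in that model tends to $0$. So $(\kappa_2,\dots,\kappa_{d+1})$ can be estimated uniformly consistently. A continuous injection on a compact set has a uniformly continuous inverse, so the same holds for $\theta$.

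Conversely, suppose that $T/\Delta^d$ is bounded along a sequence. Theorem 1 applies along it. By minimality of $d$, there are $\theta\ne\theta'$ with the same $\kappa_2,\dots,\kappa_d$. Their means in $\mathcal G_{d+1}$ differ by $O(\sqrt{T/\Delta^d})=O(1)$. No test separates them consistently in $\mathcal G_{d+1}$, and hence none does in $\mathcal X$. So $\theta$ has no consistent estimator. ∎
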